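\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}

\title{A constant-factor approximation for every fleet size in split delivery routing with capacitated depots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study split delivery vehicle routing with any number of capacitated depots and a bound $m$ on the total number of vehicles. Each depot is assumed to hold at least one vehicle load. For every feasible $m$, including the smallest, we compute at most $m$ routes whose length is within an absolute constant factor of the optimum for that fleet size. No capacity is exceeded. The algorithm is deterministic and runs in time polynomial in the input length and $m$. It also turns a bound on the routing cost into a lower bound on the fleet size, which is attained once the cost bound is relaxed by a constant factor.
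\end{abstract}

\noindent\textbf{\textit{Keywords---}} Split delivery; Fleet size; Capacitated depots; Approximation algorithms

\section{Introduction}

A routing plan is judged by how many vehicles it needs and how far they travel. We show that the whole trade-off between these two quantities can be approximated, with no loss in the first and a constant factor in the second. We work under five assumptions:
\begin{itemize}
\item \texttt{A1}: A route is a closed walk from one depot, and it unloads only at that depot.
\item \texttt{A2}: All vehicles have the same capacity $q$.
\item \texttt{A3}: Distances are symmetric and satisfy the triangle inequality.
\item \texttt{A4}: Demands, capacities and loads are integers, and a demand may be split among routes.
\item \texttt{A5}: Every depot has capacity at least $q$.
\end{itemize}
Assumption \texttt{A5} is also made by \citet{ZXb}, who note that it holds in the standard location-routing benchmarks.

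Let $\OPT(m)$ be the least length of a solution with at most $m$ routes. \citet{EEM} give a closed-form fleet size beyond which additional vehicles are of no use. They ask what more can be said about the number of vehicles when a bound on the routing cost is known. This is a question about the function $\OPT(m)$ below their bound, and that function can be very steep. Take $q=2$ and two depots at distance one, with one unit of demand at the location of each. Then $\OPT(2)=0$ and $\OPT(1)=2$. A guarantee for an unlimited fleet therefore says nothing about a limited one.

Our main result, Theorem~\ref{thm:routing}, is an algorithm that returns at most $m$ routes of total length $O(\OPT(m))$. In particular, it approximates the common hierarchical objective of minimizing first the number of vehicles and then the distance.

With uncapacitated depots and an unlimited fleet, constant factors go back to \citet{HRK} and \citet{LSL}. \citet{Lai} and \citet{ZSX} limit the number of vehicles at each depot, and obtain constant factors in time exponential in the number of depots. \citet{CDM} allow general depot capacities but exceed them by $\varepsilon q$. The strongest result we know is that of \citet{ZXb}. Building on their framework for forest problems \citep{ZXa}, they obtain a constant factor under \texttt{A1}--\texttt{A5} in polynomial time, even with depot opening costs. Their model has no bound on the total fleet. Limits at the depots decide in advance where the vehicles are stationed, whereas a total bound leaves that decision to the algorithm. To our knowledge, no constant factor was known under a total bound when the number of depots is part of the input.

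Two features make the total bound difficult. First, the last vehicle of a depot can carry only the remainder of the depot capacity modulo $q$. We must therefore choose at most $m$ objects of different hard capacities, and rounding up in each part of the network loses a vehicle in each part. Second, the methods of \citet{ZXa,ZXb} work outwards from unserved demand. A fleet that is too large has no comparable location, since vehicles may be saved anywhere.

We reduce routing to a problem of consolidating loads. Its basic operation is a \emph{trade}, which moves loads within one connected group of vehicles. We first find a nearly cheapest trade that saves a prescribed number of vehicles. We then combine trades by the round-or-cut method \citep{Carr}. From \citet{ZXb} we take a decomposition into regions (Lemma~\ref{lem:regions}) and the idea of erasing a comparison solution inside any region whose boundary it does not cross. The new ingredients are the algorithm for one trade, a system of prices that accounts for savings at unknown locations, and the treatment of the global bound. The resulting constant is very large, so the theorem is a statement about approximability and not a practical method.

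Section~\ref{sec:notation} gives the notation. Sections~\ref{sec:single} and~\ref{sec:multi} treat a single trade and multiple trades. Section~\ref{sec:routes} constructs the routes, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

Demand point $i\in\mathcal I$ has demand $d_i$, and $\varDelta=\sum_i d_i$. Depot $j\in\mathcal J$ can receive at most $c_j\ge q$ units. Distances $\ell(u,v)$ are rational, and distinct points may be at distance zero. The distance between two sets is the least distance between their members. For a vector $p$ we write $p(S)=\sum_{v\in S}p_v$. The set of edges with exactly one end in $S$ is $\partial S$. Every $O(\cdot)$ hides an absolute constant, and all constructions take polynomial time.

In the \emph{consolidation problem} we have a set $V$ of \emph{bins} with distances $\ell$. Bin $v$ has an integer capacity $1\le b_v\le q$ and a \emph{rate} $\rho_v\in\{0,1/b_v\}$. A \emph{state} is an integer vector $y$ with $0\le y\le b$. Put
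\[
N_K(y)=\sum_{v\in K}\lceil\rho_vy_v\rceil,\qquad N(y)=N_V(y),
\]
so that $N(y)$ counts the nonempty bins of positive rate. A \emph{network} $R$ is a multiset of edges between bins, and $\ell(R)$ is its length. It \emph{carries} $\sigma\in\mathbb R^V$ if some flow has net inflow $\sigma_v$ at every $v$ and sends at most $q$ units along each copy of an edge. The \emph{distance} between two states is the least length of a network that carries their difference. Given a state $y^\circ$ and an integer $m$, we seek a state $y$ with $N(y)\le m$ and a network carrying $y-y^\circ$, of minimum length.

If $\sigma(V)=0$, let $\tau(\sigma)$ be $1/q$ times the least cost of transporting the negative part of $\sigma$ to its positive part. Let $\mst(K)$ be the length of a minimum spanning tree on $K$. A \emph{trade} at $y$ is a pair $(K,\sigma)$, where $\sigma$ is a real vector supported on $K\subseteq V$ with $\sigma(K)=0$ and $0\le y+\sigma\le b$. With $h_v=\lceil\rho_vy_v\rceil-\rho_vy_v$, define
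\[
\cost(K,\sigma)=\mst(K)+\tau(\sigma),\qquad
\val(K,\sigma)=\sum_{v\in K}(h_v-\rho_v\sigma_v).
\]
The value is the fractional number of bins saved. It never exceeds $|V|$.

\section{Single trade}\label{sec:single}

We first relate trades to networks. The following lemma is a form of pipage rounding \citep{AS}.

\begin{lemma}\label{lem:pipage}
Let variables $t_i\in[0,u_i]$, with $u_i\le q$, be placed at the nodes of a tree $T$. Given a linear objective, we can find $t_i'\in[0,u_i]$ with the same sum and no larger objective, such that at most one $t'_i$ lies outside $\{0,u_i\}$ and $T$ carries $t'-t$.
\end{lemma}
\begin{proof}
Root $T$ and process its nodes from the leaves upwards. While the current subtree has two variables strictly inside their intervals, shift volume between them, in a direction that does not increase the objective, until one reaches an endpoint. When a subtree is finished, its sum is unchanged and only one of its variables can change later. The edge above it therefore carries at most $q$ units.
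\end{proof}

\begin{lemma}\label{lem:exec}
Let $y$ be a state.
\begin{itemize}
\item[(a)] A vector $\sigma$ supported on $K$ with $\sigma(K)=0$ is carried by a connected network on $K$ of length at most $\tau(\sigma)+2\mst(K)$.
\item[(b)] From a trade $(K,\sigma)$ of cost $A$ and value $\gamma$ we can compute a state $y'$ with $N(y')\le N(y)-\lfloor\gamma\rfloor$, and a connected network on $K$ of length at most $3A$ carrying $y'-y$. The trade $(K,y'-y)$ has cost at most $2A$ and value at least $\gamma$.
\item[(c)] Suppose a network carries $y^*-y$ for a state $y^*$, and has a component $R'$ with vertex set $K$. The restriction of $y^*-y$ to $K$ is a trade of cost at most $2\ell(R')$ and value at least $N_K(y)-N_K(y^*)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Root a minimum spanning tree on $K$, and send $\sigma(S)\bmod q$ units into each subtree $S$. What remains of $\sigma$ has entries divisible by $q$, and its $\tau$-value is at most $\tau(\sigma)+\mst(K)$. It has an optimal transportation plan in multiples of $q$. Add the edges of this plan to the tree.

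(b) Apply Lemma~\ref{lem:pipage} to the loads $y_v+\sigma_v\in[0,b_v]$ on a minimum spanning tree of $K$, with coefficients $\rho_v$. The result $y'$ is integral because its sum is. All but one of the terms $\rho_vy'_v$, $v\in K$, are integers. Hence $N_K(y')=\lceil\sum_K\rho_vy_v'\rceil\le\lceil N_K(y)-\gamma\rceil$. Finally, $\tau(y'-y)\le\tau(\sigma)+\mst(K)$, and (a) gives the network.

(c) Both $\mst(K)$ and the $\tau$-value are at most $\ell(R')$. The value is $N_K(y)-\sum_K\rho_vy^*_v$.
\end{proof}

We call the operation in (b) \emph{executing} the trade, and we call $N_K(y)-N_K(y^*)$ in (c) the \emph{gain} of the component. In Lemmas~\ref{lem:prices}--\ref{lem:fill}, the vector $y$ may be fractional and $h$ may be any non-negative vector.

Fix an optimal transportation plan for a trade, integral if the trade is integral. A shipment of $t$ units from $u$ to $v$ is an \emph{atom} that contains $u$ and $v$ and has \emph{worth} $t(\rho_u-\rho_v)$. Each $v\in K$ is also an atom, of worth $h_v$. The value of the trade is the total worth of its atoms. Deleting shipments leaves a trade of no larger cost. Whenever we use atoms, we first delete those of negative worth.

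Given a list of trades at the same $y$, the \emph{price} $p_v$ is the total worth of the atoms in the list that contain $v$. The list is \emph{admissible} if each trade $(K,\sigma)$ satisfied $p(K)\le\val(K,\sigma)/2$ just before it was appended. This rule is in the spirit of the local-ratio method for packing problems \citep{BarNoy}.

\begin{lemma}\label{lem:prices}
An admissible list of total value $\Gamma$ has $p(V)\le2\Gamma$. In any sublist, delete every atom that contains a bin of a later trade of the sublist. The surviving atoms have at least half the value of the sublist, and any set of them can be performed simultaneously.
\end{lemma}
\begin{proof}
An atom contains at most two bins, which gives the first claim. The atoms deleted because of $(K,\sigma)$ are worth at most the price of $K$ just before that trade was appended, hence at most half its value. Each bin occurs in surviving atoms of at most one trade, which gives feasibility.
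\end{proof}

Fix a root $r\in V$. A \emph{fractional trade} is a triple $(x,z,\sigma)$, with $x\ge0$ indexed by edges, that satisfies
\begin{align*}
&z\in[0,1]^V,\quad z_r=1,\quad \sigma(V)=0,\\
&x(\partial S)\ge z_v && v\in S\subseteq V\setminus\{r\},\\
&-z_vy_v\le\sigma_v\le z_v(b_v-y_v) && v\in V.
\end{align*}
Its cost is $\ell\cdot x+\tau(\sigma)$ and its value is $\sum_v(z_vh_v-\rho_v\sigma_v)$. In the next three lemmas, $(x,z,\sigma)$ is a fractional trade of cost at most $L$, where $L>0$, and every bin lies within distance $L$ of $r$.

\begin{lemma}\label{lem:paths}
We can find paths $P$ of length at most $L$, with weights $w_P>0$, such that $\sum_Pw_P\le5$ and $\sum_{P\ni v}w_P=z_v$ for every $v$.
\end{lemma}
\begin{proof}
We use the theorem of \citet{BFJ}, in the weighted polynomial-time form of \citet{PS}. It concerns a digraph with rational arc capacities in which the in-capacity of each node other than $r$ is at least its out-capacity. It provides a distribution on out-arborescences rooted at $r$ that uses each arc with probability at most its capacity, and contains each $v$ with probability at least the smaller of $1$ and the $r$--$v$ connectivity.

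Give both orientations of each edge $e$ capacity $x_e$. The resulting trees have expected length at most $2L$. Doubling and shortcutting gives paths of expected length at most $4L$. A path of length $t$ splits into at most $t/L+1$ paths of length at most $L$. Finally, split weights and skip vertices wherever the coverage exceeds $z_v$.
\end{proof}

\begin{lemma}\label{lem:fraction}
If $(x,z,\sigma)$ has value $g>0$, we can find a trade containing $r$ with cost at most $11L$ and value at least $g/480$.
\end{lemma}
\begin{proof}
Give each bin with $\sigma_v\ne0$ the volume $a_v=|\sigma_v|/z_v\le q$. Its load can change by $a_v$ in the direction of $\sigma_v$. Along each path of Lemma~\ref{lem:paths}, line up the volumes of the bins with $\sigma_v<0$. Cut them into \emph{full blocks} of volume $q$ and at most one \emph{short block}. Do the same for the bins with $\sigma_v>0$. A block $X$ inherits the weight of its path, and $\len(X)$ is the length of the subpath it spans. A unit of volume at $v$ is worth $\rho_v$ if $\sigma_v<0$ and $-\rho_v$ otherwise.

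Splitting an optimal plan for $\sigma$ proportionally gives a plan between the weighted blocks. If it sends $qw$ units from a full block $X$ to a full block $Y$, let $D$ be the trade that moves the volume of $X$ onto $Y$, and give it weight $w_D=w$. Then
\[
\cost(D)\le2\bigl(\len(X)+\len(Y)+\ell(X,Y)\bigr)\le8L,\qquad
\sum_Dw_D\cost(D)\le2(5L+5L+L)=22L.
\]
A bin lies in at most two blocks of each path, so $\sum_{D\ni v}w_D\le2z_v$. The block weight not used by these trades is at most $20$: at most $10$ on short blocks, and at most $10$ on full blocks paired with them. Its net volume is zero.

The value $g$ is the sum of three terms: $\sum_vz_vh_v$, the worth of the unused block weight, and the worth of the used block weight. One of them is at least $g/3$.

\noindent\textbf{Case 1: the first term.} Some path has $h(P)\ge g/15$. Take the trade $(P\cup\{r\},0)$.

\noindent\textbf{Case 2: the second term.} Maximize worth over non-negative block weights of total at most $1$ and net volume zero. The optimum is at least $g/60$. A basic optimal solution uses two blocks, of opposite signs. Together with $r$, they form a trade of cost at most $6L$.

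\noindent\textbf{Case 3: the third term.} Discard the trades with $\val(D)<g\cost(D)/(132L)$. The others satisfy $\sum_Dw_D\val(D)\ge g/6$. Scan them once, and append each to an initially empty list if the list remains admissible. At the end, each scanned trade has value at most twice the price of its bins, whether it was appended or not. Therefore
\[
g/6\le4\sum_vz_vp_v\le20\max_Pp(P).
\]
Let $P$ attain the maximum. The listed trades that meet $P$ have total value at least $p(P)/2\ge g/240$. Choose a minimal sublist of them with value at least $g/240$. Its total cost is at most $132L/240+8L\le9L$. Perform its surviving atoms, and connect its trades through $P$ and an edge to $r$. The cost is at most $11L$, and Lemma~\ref{lem:prices} gives value at least $g/480$.
\end{proof}

A fraction of the value is not enough when the fleet bound is exact. The next lemma preserves the fractional trade on the bins where $z_v$ is large.

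\begin{lemma}\label{lem:fill}
Let $H=\{v:z_v>1/4\}$. We can find a trade $(K,\sigma')$ of cost $O(L)$ such that $H\subseteq K$, $\sigma'=\sigma$ on $H$, and $\sigma'_v\sigma_v>0$ whenever $\sigma_v'\neq0$.
\end{lemma}
\begin{proof}
The vector $4x$ is feasible for the cut relaxation of the Steiner tree problem on $H$. This relaxation has integrality gap at most two \citep{GW}, so a minimum spanning tree $T$ on $H$ has length at most $16L$.

From an optimal plan for $\sigma$, delete the shipments with both ends outside $H$. Let $t_v$ be the amount that $v\notin H$ still receives, let $\vartheta=\sum_vt_v$, and put $a_v=t_v/z_v$ where $t_v>0$. We shall replace $t$ by a vector $t'\ge0$ of the same sum, with $t'_v\le a_v$ on the support of $t$ and $t'_v=0$ elsewhere. It will satisfy $\tau(t'-t)=O(L)$, and its support will be joined to $H$ at length $O(L)$. The same construction applies to the bins outside $H$ that still send, and the two replacements prove the lemma.

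Assume $\vartheta>0$ and put $u=\min(q,\vartheta/10)$. Then
\begin{equation}\label{eq:radial}
\sum_vt_v\,\ell(v,H)\le10uL.
\end{equation}
For $u=q$ this follows from $\tau(\sigma)\le L$. Otherwise it follows from $r\in H$.

Represent bin $v$ by an interval of measure $a_v$. Along each path of Lemma~\ref{lem:paths}, cut these intervals into blocks of measure $u$ and at most one short block. The short blocks have weighted volume at most $5u\le\vartheta/2$. Discard them, and multiply the other weights by a common factor of at most two to restore the volume $\vartheta$. This moves at most $5u$ units over distance at most $2L$. Every point of every interval is now covered with weight at most $1/2$, and $\sum_Xw_X\len(X)\le10L$.

Scan the blocks in order of non-decreasing length. If at least half of a block lies outside all earlier bundles, make that part a new \emph{bundle}, and assign it the length of the block. The bundles are disjoint, and each has measure $|Y|\in[u/2,u]$. At least half of every block lies in bundles of no greater length. Concentrate the weighted volume of the block uniformly on that part. The coverage at most doubles, so each bundle $Y$ receives a volume $t_Y\le|Y|$.

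The two relocations together cost $O(uL)$ in volume times distance. Also, $\sum_Yt_Y\len(Y)\le10uL$. Put $f_Y=\len(Y)+\ell(Y,H)\le2L$. By \eqref{eq:radial},
\[
\sum_Yt_Yf_Y=O(uL).
\]
Place the variable $t_Y\in[0,|Y|]$ at a vertex of $H$ nearest to $Y$, and apply Lemma~\ref{lem:pipage} on $T$ with this objective. All but one of the nonzero values $t'_Y$ are at least $u/2$. The sum of $f_Y$ over their bundles is therefore $O(L)$, and this pays for joining them to $H$. Spread each $t'_Y$ over its bundle to define $t'$. The bundles are disjoint, so $t'_v\le a_v$. Moving the old volumes to $T$, along $T$, and out to the new bundles costs at most $\sum_Y(t_Y+t_Y')f_Y+q\ell(T)=O(qL)$. Hence $\tau(t'-t)=O(L)$.
\end{proof}

\begin{proposition}\label{prop:oracle}
There is a constant $\alpha\ge16$ and a polynomial-time algorithm with the following property. Let $y$ be a state, $U\subseteq V$, and $k\ge1$ an integer. If some trade within $U$ has value at least $k$, the algorithm returns an integral such trade whose cost is at most $\alpha$ times the minimum.
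\end{proposition}
\begin{proof}
Try every bin of $U$ as the root $r$ of an optimal trade. If the optimum is zero, take all bins of $U$ at distance zero from $r$ and solve a linear program. Otherwise guess a power of two $L$ between the optimum and twice the optimum. There are polynomially many candidates, since for fixed $K$ the optimum is that of a linear program. Keep only the bins of $U$ within distance $L$ of $r$.

Compute a fractional trade $(x,z,\sigma)$ of maximum value $G$ among those of cost at most $2L$. This is a linear program once $\tau$ is written with flow variables. Let $\mu\ge0$ and $\varphi$ be optimal multipliers for the cost constraint and for flow conservation. By duality, $|\varphi_u-\varphi_v|\le\mu\ell(u,v)/q$. Moreover, $(x,z,\sigma)$ maximizes
\[
\sum_ve_v-\mu\,\ell\cdot x,\qquad\text{where } e_v=z_vh_v+(\varphi_v-\rho_v)\sigma_v,
\]
subject to the constraints of a fractional trade other than $\sigma(V)=0$. The optimal trade leaves slack at least $L$ in the cost constraint, so
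\begin{equation}\label{eq:slack}
k\le G-\mu L.
\end{equation}

Setting one $\sigma_v$ to zero shows that $(\varphi_v-\rho_v)\sigma_v\ge0$. Let $H=\{v:z_v>1/4\}$. Doubling $x$, and doubling $(z_v,\sigma_v)$ outside $H$, shows that $\sum_{v\notin H}e_v\le\mu\,\ell\cdot x\le2\mu L$. Since $|\varphi\cdot\sigma|\le\mu\tau(\sigma)\le2\mu L$, we obtain $e(H)\ge G-4\mu L$. Apply Lemma~\ref{lem:fill} with $2L$ in place of $L$. The resulting trade has cost $O(L)$, and
\[
\val(K,\sigma')=h(K)+\sum_v(\varphi_v-\rho_v)\sigma'_v-\varphi\cdot\sigma'
\ge e(H)-\mu\tau(\sigma')\ge G-O(\mu L).
\]

We now reduce the gap $G-\val(K,\sigma')$, if it is positive. Replace $y$ by $y+\sigma'$ and set $h$ to zero on $K$. Add a minimum spanning tree of $K$ to $x$, raise $z$ to one on $K$, and use $\sigma-\sigma'$. This is a fractional trade for the new data. Its value is at least the gap, and its cost is at most $2L+\cost(K,\sigma')$. Apply Lemma~\ref{lem:fraction} and combine its output with $(K,\sigma')$. Values add, and costs at most add because both trades contain $r$. The gap is multiplied by at most $479/480$, and the cost is still $O(L)$.

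After an absolute constant number of repetitions the gap is at most $\mu L$. By \eqref{eq:slack}, the value is then at least $k$. Lemma~\ref{lem:exec}(b) makes the trade integral. We return the cheapest trade of value at least $k$ over all guesses.
\end{proof}

\section{Multiple trades}\label{sec:multi}

Consider a feasible consolidation instance, and let $B>0$ be at least its optimum. We fix, in this order,
\begin{gather*}
\kappa=192,\qquad \omega=16\alpha\kappa,\qquad C=256\alpha(3\omega+1),\qquad \delta=\frac1{8\alpha C},\\
\Theta=2\alpha\Bigl(1+\omega+\frac{24}\delta\Bigr)B,\qquad \Omega=64\alpha\Theta.
\end{gather*}
Let $m-E$ be the least value of $N$ over the states within distance $4\Omega$ of $y^\circ$. Thus $E\ge0$ is the number of further bins that a much larger budget could save. Put
\[
\lambda=\begin{cases}B/E&E\ge1,\\16\Theta&E=0.\end{cases}
\]
Then $\lambda E\le B$ and $\lambda\le16\Theta$. We use $\lambda$ as the length we are willing to pay to save one bin. The algorithm will guess $B$ and $E$.

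\begin{lemma}[{\citealp[Lemma 3]{ZXb}}]\label{lem:regions}
Given a rational edge vector $x\ge0$ and $\delta>0$, one can compute in polynomial time a partition of $V$ into nonempty sets $S_i$, a rooted tree whose nodes are these sets, and a spanning tree $T_i$ on each $S_i$, with the following properties. If the \emph{region} $V_i$ is the union of $S_i$ and its descendants, then $x(\partial V_i)<\delta$ for every $i$, and $\sum_i\ell(T_i)\le2\,\ell\cdot x/\delta$.
\end{lemma}

Given $x\ge0$ with $\ell\cdot x\le B$, a \emph{sweep} starts at $y=y^\circ$ and visits the regions, children before parents. It performs two steps in region $V_i$.

\medskip\noindent\textbf{Step 1.} Start with an empty list of trades at the current state. Let $\Gamma$ denote its total value and $p$ its prices. Let $\nu$ run through the levels $2^{-t}\lambda/\kappa,\dots,\lambda/(2\kappa),\lambda/\kappa$, where $t\ge0$ is least with $2^{1-t}\lambda|V|<\Theta$. At each level, apply Proposition~\ref{prop:oracle} to $V_i\setminus S_i$ with the distances
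\[
\ell'(u,v)=\ell(u,v)+2\nu(p_u+p_v)\qquad(u\neq v),
\]
for every positive integer $k\le\min(|V|,\Omega/\nu)$. If some call returns a trade of $\ell'$-cost at most $\nu k$, append it, update the prices, and repeat. Otherwise the level is \emph{complete}, and we pass to the next. Stop early as soon as $\Gamma\ge8$ and $\kappa\nu\Gamma\ge\Theta$. Let $\nu_i$ and $\Gamma_i$ be the final values.

Call two listed trades adjacent if they share a bin, and call the connected classes \emph{groups}. If $\Gamma_i\ge8$, execute the surviving atoms of each group as one trade on the bins of that group, and put $M_i=\kappa\nu_i\Gamma_i$. Otherwise execute nothing and put $M_i=0$.

\medskip\noindent\textbf{Step 2.} For $k=1,\dots,|V|$, apply Proposition~\ref{prop:oracle} to $V_i$ with the original distances, and let $A(k)$ be the cost returned. Among the $k$ with $A(k)\le\Omega$, maximize $\lambda k-A(k)/\alpha$. If the maximum is positive, execute that trade and repeat. Let $A_i$ be the total cost of the trades executed in this step.

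\medskip
The \emph{charge} of the region is $F_i=M_i+A_i$, and $F$ denotes the total charge so far. We test $F$ after each Step 1 and after each execution in Step 2. If $F\ge\Theta$, the sweep \emph{fails} and stops. Otherwise it \emph{succeeds} after the root region $V$.

\begin{lemma}\label{lem:cert}
The following hold in each region $V_i$.
\begin{itemize}
\item[(a)] The list is admissible, and its trades have total cost at most $\min(\nu_i\Gamma_i,\Theta+\Omega)$. The surviving atoms of each group are worth at least one.
\item[(b)] At the state in which Step 1 begins, let $(K,\sigma)$ be a trade within $V_i\setminus S_i$ of cost $A\le8\Theta$ and value at least an integer $k$. Then the final prices satisfy $k\le8\alpha p(K)+4\alpha A/\nu_i$.
\item[(c)] If Step 2 ends without failure, every trade within $V_i$ of cost $A\le64\Theta$ and value at least an integer $k$ satisfies $\lambda k\le A$.
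\end{itemize}
\end{lemma}
\begin{proof}
A trade of value at least one has at least two bins, since $h_v<1$. If its cost is $A$, then its $\ell'$-cost $A'$ satisfies
\[
A+2\nu p(K)\le A'\le2A+6\nu p(K).
\]
The lower bound holds because every bin has positive degree in a spanning tree. For the upper bound, use a spanning path of length at most $2\mst(K)$ and the inequality $|\sigma_v|\le q$.

(a) An appended trade has $p(K)\le k/2$ and cost at most $\nu k\le\Omega$. This gives admissibility and the bound $\nu_i\Gamma_i$. Until the early stop we have $\nu\Gamma<\Theta$, because either $\kappa\nu\Gamma<\Theta$, or $\Gamma<8$ and $\nu\le16\Theta/\kappa$. So all trades but the last cost less than $\Theta$ in total. All atoms of the last trade of a group survive.

(b) Lemma~\ref{lem:prices} gives $\Gamma\le2|V|$, so the first level is completed. Let $\nu\ge\nu_i/2$ be the last completed level. At its completion, every positive integer $k'\le\min(k,\Omega/\nu)$ satisfies
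\[
\nu k'<\alpha\bigl(2A+6\nu p(K)\bigr)\le28\alpha\Theta<\Omega-\nu.
\]
This excludes $k'=\lfloor\Omega/\nu\rfloor$, so for positive $k$ we may take $k'=k$. Prices only increase afterwards.

(c) For $k\ge1$ we have $A(k)\le\alpha A\le\Omega$. The stopping rule gives $\lambda k\le A(k)/\alpha\le A$.
\end{proof}

By Lemmas~\ref{lem:exec}(b) and~\ref{lem:cert}(a), the networks bought in region $V_i$ lie inside $V_i$ and have length at most $3F_i$. Using the final prices $p$ of that region, define the linear function
\[
\beta_i(\xi)=\xi(\partial V_i)+\sum_{j\text{ child of }i}\frac{p(V_j)}{p(V_i)}\,\xi(\partial V_j)
\]
of an edge vector $\xi$. The sum is omitted if all prices are zero. Note that $\beta_i(x)<2\delta$.

\begin{lemma}\label{lem:cut}
Let $\chi$ be the indicator vector of the edges that occur in an optimal network. If a sweep fails, then
\begin{equation}\label{eq:cut}
\sum_iF_i\,\beta_i(\chi)\ge4\delta F.
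\end{equation}
\end{lemma}
\begin{proof}
We maintain a comparison state $y^*$ and a network $R$ carrying $y^*-y$, starting from the optimal solution. The network $R$ changes only by deletions and by the addition of networks bought by the sweep. Hence $\ell(R)\le B+3\Theta\le4\Theta$ when a region $V_i$ is entered. Every earlier region lies inside a child of $V_i$ or outside $V_i$. So if $R$ then crosses the boundary of $V_i$ or of one of its children, $\chi$ does too.

Put $s=N(y^*)-m+E$ and $\Phi=\lambda s+\omega\ell(R)$. Initially $\Phi\le(1+\omega)B$. We check below that $y^*$ stays within distance $4\Omega$ of $y^\circ$, so $s\ge0$ throughout. Let $\lambda_i=\kappa\nu_i\le\lambda$. If $\lambda_i<\lambda$, then Step 1 stopped early and the sweep fails directly after it. In that case we replace $\lambda$ by $\lambda_i$ in $\Phi$, which does not increase $\Phi$.

We claim that region $V_i$ changes $\Phi$ by at most
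\begin{equation}\label{eq:step}
12\ell(T_i)-F_i/\alpha+CF_i\beta_i(\chi).
\end{equation}
Write $P=\sum_jp(V_j)\chi(\partial V_j)$, where $j$ runs over the children of $i$. Then $P\le2\Gamma_i\beta_i(\chi)$.

\medskip\noindent\textbf{Case 1:} $\chi(\partial V_i)\ge1$, or both $\Gamma_i<8$ and $P\ge1/(16\alpha)$. Here $\beta_i(\chi)\ge1/(256\alpha)$. Keep $y^*$ and add the networks bought in $V_i$ to $R$. The increase is at most $3\omega F_i$, which is at most \eqref{eq:step} by the choice of $C$.

\medskip\noindent\textbf{Case 2:} Otherwise. Now $R$ does not cross $\partial V_i$. Let $Q$ be the component of $R+T_i$ that contains $S_i$. Its length is at most $5\Theta$. We update $y^*$ in three stages.

\textbf{(i) Remove the other components.} For each other component $R'$ inside $V_i$, reset $y^*=y$ on its vertex set $K$ and delete $R'$. This increases $s$ by the gain $k$ of $R'$.

If $K$ lies in one child, the state there has not changed since that child was finished. Lemmas~\ref{lem:exec}(c) and~\ref{lem:cert}(c) give $\lambda_ik\le2\ell(R')$, so $\Phi$ does not increase.

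Otherwise every bin of $K$ lies in a child whose boundary $\chi$ crosses. The prices of all such sets $K$ therefore sum to at most $P$. Lemma~\ref{lem:cert}(b) gives
\[
k\le8\alpha p(K)+8\alpha\ell(R')/\nu_i.
\]
If $\Gamma_i<8$, the first term is less than $1/2$. As $k$ is an integer, $k\le16\alpha\ell(R')/\nu_i$. That is, $\lambda_ik\le\omega\ell(R')$, and $\Phi$ does not increase. If $\Gamma_i\ge8$, the total increase in this stage is at most $8\alpha\lambda_iP$.

\textbf{(ii) Add the groups.} This stage occurs only if $\Gamma_i\ge8$. Let $y$ and $y'$ be the states before and after Step 1. Let $\gamma_Z\ge1$ be the worth of the surviving atoms of group $Z$. By Lemma~\ref{lem:prices}, $\sum_Z\gamma_Z\ge\Gamma_i/2$. On each group disjoint from $Q$, set $y^*=y'$. This lowers $s$ by at least $\lfloor\gamma_Z\rfloor\ge\gamma_Z/2$.

Let $\widehat K$ consist of the bins of $Q$ and of the groups that meet $Q$. Form one trade on $\widehat K$ at $y$. It consists of $y^*-y$ on $Q$, together with the surviving atoms of these groups that avoid $Q$. Every bin of $Q$ with positive price lies in a child whose boundary $\chi$ crosses, so the omitted atoms are worth at most $P$. Redefine $y^*$ on $\widehat K$ as the result of executing this trade. Rounding loses at most one, so in this stage $s$ decreases by at least
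\[
\Gamma_i/4-P-1\ge\Gamma_i/8-P.
\]
Stages (i) and (ii) thus change $\Phi$ by at most
\begin{equation}\label{eq:market}
-M_i/8+(16\alpha+2)M_i\beta_i(\chi).
\end{equation}
This bound also holds when $\Gamma_i<8$, where it is zero. If the sweep fails after Step 1, then \eqref{eq:step} follows and nothing more needs to be maintained.

\textbf{(iii) Replace what is left.} Within $V_i$, the difference between $y^*$ and the current state is now a single trade. If stage (ii) did not occur, its cost is at most $2\ell(Q)$. Otherwise the trade on $\widehat K$ in stage (ii) had cost at most $2\ell(Q)+\nu_i\Gamma_i$. Its network, together with those of the groups meeting $Q$, is connected, carries this difference, and has length at most $6\ell(Q)+6\nu_i\Gamma_i$. In either case the cost $\widehat A$ of the remaining trade satisfies
\[
\widehat A\le12\ell(Q)+M_i/16\le61\Theta.
\]
Let $\widehat k$ be its gain. The first choice $k$ in Step 2 satisfies $\lambda k-A(k)/\alpha\ge\lambda\widehat k-\widehat A$, where we read $k=A(k)=0$ if nothing is executed. Each later choice satisfies $\lambda k\ge A(k)/\alpha$.

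When Step 2 ends or is interrupted, set $y^*$ equal to the current state on $V_i$, and delete the remaining edges of $R$ inside $V_i$. Then $R$ again carries $y^*-y$. The term $\lambda s$ increases by at most $\widehat A-A_i/\alpha$, and $\ell(R)$ decreases by $\ell(Q)-\ell(T_i)$. Since $\omega\ge12$, the change in $\Phi$ is at most $12\ell(T_i)+M_i/16-A_i/\alpha$. Adding \eqref{eq:market} and using $\alpha\ge16$ proves \eqref{eq:step}.

\medskip
We next check the distance of $y^*$ from $y^\circ$. On entering a region, and after stage (i), it is at most $3\Theta+4\Theta$. By Lemma~\ref{lem:cert}(a), after stage (ii) it is at most $7\Theta+3(10\Theta+\Theta+\Omega)\le4\Omega$. After stage (iii) it is at most $3(\Theta+\Omega)+4\Theta\le4\Omega$.

Finally, sum \eqref{eq:step} over the visited regions. Since $\Phi\ge0$ at the end and $\sum_i\ell(T_i)\le2B/\delta$,
\[
C\sum_iF_i\beta_i(\chi)\ge\frac F\alpha-\Bigl(1+\omega+\frac{24}\delta\Bigr)B
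=\frac F\alpha-\frac\Theta{2\alpha}\ge\frac F{2\alpha}.
\]
This is \eqref{eq:cut}.
\end{proof}

\begin{theorem}\label{thm:cons}
The consolidation problem has a deterministic polynomial-time $O(1)$-approximation.
\end{theorem}
\begin{proof}
We may assume $m\le|V|$. Try all $E\in\{0,\dots,m\}$ and the polynomially many relevant powers of two $B$, and return the best feasible result. Consider the correct $E$ for a value of $B$ between the optimum and twice the optimum. If the optimum is zero, take $B$ so small that the final bound $O(B)$ is less than every positive distance.

Apply the ellipsoid method to the edge vectors $\xi$ with $0\le\xi\le1$ and $\ell\cdot\xi\le B$ that satisfy $\sum_iF_i\beta_i(\xi)\ge4\delta F$ for every failed sweep. A sweep depends on its input vector only through the regions. The listed trades are integral, so all prices are multiples of $1/\prod_vb_v$. These inequalities therefore form a finite family, each of polynomial encoding length. By Lemma~\ref{lem:cut}, the polytope contains $\chi$.

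At a query point $x$ that satisfies the bounds and the length constraint, run a sweep. If it fails, its inequality is violated by $x$, since $\beta_i(x)<2\delta$. If all queries were separated, the ellipsoid method would certify in polynomial time that the polytope is empty \citep{GLS}. Hence some sweep succeeds within that time.

The successful sweep gives a state $y$ and a network of length at most $3\Theta$. Add the optimal network to it, and apply Lemmas~\ref{lem:exec}(c) and~\ref{lem:cert}(c) to each component in the root region. We obtain
\[
\lambda\bigl(N(y)-m\bigr)\le8\Theta.
\]
If $E=0$, then $N(y)-m\le1/2$ and we are done. Otherwise $N(y)-m\le(8\Theta/B)E=O(E)$.

In the latter case fix a state $\bar y$ with $N(\bar y)=m-E$ within distance $4\Omega$ of $y^\circ$. We proceed in rounds. At the start of a round, let $W$ bound the distance from $y$ to $\bar y$; initially $W=5\Omega$. Suppose that $N(y)>m$ and that the trades of this round have cost less than $W$ so far. Then a network of length at most $4W$ carries $\bar y-y$, and the gains of its components sum to more than $E$. Some component therefore has gain $k\ge1$ and gives a trade of cost at most $8W\min(1,k/E)$. By trying all $k$ in Proposition~\ref{prop:oracle}, we find a trade of value at least some $k\ge1$ and cost at most $8\alpha W\min(1,k/E)$. Execute it, and continue.

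A round costs $O(W)$, so the next bound is also $O(W)$. Unless it reaches $N(y)\le m$, a round costs at least $W$ and hence lowers $N$ by at least $E/(8\alpha)$. An absolute constant number of rounds suffices, and the total length is $O(B)$.
\end{proof}

\section{Vehicle routes}\label{sec:routes}

Replace each $c_j$ by $\min(c_j,\max(q,\varDelta))$. At depot $j$ place $\lfloor c_j/q\rfloor$ \emph{vehicle bins} of capacity $q$, and one of capacity $c_j\bmod q$ if this is positive. At demand point $i$ place $\lceil d_i/q\rceil$ \emph{demand bins} of total capacity $d_i$. In the state $y^\circ$, the demand bins are full and the vehicle bins are empty.

\begin{lemma}\label{lem:routes}
Let $y$ be a state in which all demand bins are empty and at most $m$ vehicle bins are nonempty. From a network $R$ carrying $y-y^\circ$ we can construct a feasible solution with at most $m$ routes and length at most $90\ell(R)$. A depot that receives $t$ units uses $\lceil t/q\rceil$ routes.
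\end{lemma}
\begin{proof}
Join the bins of each depot by edges of length zero. Let $t_j$ be the load of depot $j$, so that $\sum_j\lceil t_j/q\rceil\le m$. We treat each component of $R$ separately. Let $L$ be its length.

Apply Lemma~\ref{lem:pipage} on a spanning tree to the loads with $0<t_j<q$, using the interval $[0,q]$. This is feasible by \texttt{A5}, and no $\lceil t_j/q\rceil$ increases. At most one such load remains. Transporting the demands to the new loads costs at most $2qL$. Divide each $t_j$ as evenly as possible into $\lceil t_j/q\rceil$ integer vehicle loads. With at most one exception, each is at least $\lfloor(q+1)/2\rfloor\ge q/2$.

Order the points along a spanning path of length at most $2L$. As in tour partitioning \citep{HRK}, cut the demands into consecutive blocks of $q$ units. Cut the vehicle loads in the same way. The two last blocks have the same volume, possibly less than $q$.

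Pad both last blocks to volume $q$, and ship the padding from one to the other. The transportation plan becomes a fractional perfect matching between the two families of blocks, of length at most $3L$. So there is a perfect matching of length at most $3L$. One exchange matches the two last blocks with each other and adds at most $2L$. Now remove the padding.

For each matched pair $(X,Y)$, the vehicles that occur in $Y$ collect their shares of $Y$ from the demands in $X$. For each of them, a round trip of length at most $2(\len(X)+\len(Y)+\ell(X,Y))$ suffices. At most five vehicles occur in a block: two across its ends, two inside it, and the exceptional one. Combining the trips of each vehicle into one route gives total length at most $10(2L+2L+5L)=90L$.
\end{proof}

\begin{theorem}\label{thm:routing}
There is an absolute constant $\Lambda$ and a deterministic algorithm with the following property. Given an instance satisfying \texttt{A1}--\texttt{A5} and a feasible fleet size $m$, it returns a solution with at most $m$ routes and length at most $\Lambda\cdot\OPT(m)$. All vehicle and depot capacities are respected. The running time is polynomial in the input length and $\lceil\varDelta/q\rceil\le m$.
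\end{theorem}
\begin{proof}
Take an optimal solution with at most $m$ routes. Put the load of each depot into its vehicle bins, filling those of capacity $q$ first. This gives a state $y^*$ with at most $m$ nonempty bins. The routes, together with edges of length zero, give a network $R^*$ of length at most $\OPT(m)$ that carries $y^*-y^\circ$.

We apply Theorem~\ref{thm:cons} twice. In the first application only the demand bins have positive rate, and the target is zero. Since $y^*$ is feasible for it, we obtain a state $y^1$ with empty demand bins and a network $R^1$ of length $O(\OPT(m))$.

In the second application we keep only the vehicle bins and give them positive rate. We start from $y^1$ with target $m$. The network $R^1+R^*$ carries $y^*-y^1$. In a component of length $L$, the vehicle bins have a spanning tree of length at most $2L$. By Lemma~\ref{lem:exec}(a), the component can be replaced by a network of length at most $5L$ on its vehicle bins. The optimum of the second instance is thus $O(\OPT(m))$.

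Apply Lemma~\ref{lem:routes} to the final state and the sum of the two computed networks. The number of bins is polynomial in the input length and $\lceil\varDelta/q\rceil$.
\end{proof}

A limit of $m_j\ge1$ vehicles at depot $j$ can be imposed at the same time, by replacing $c_j$ with $\min(c_j,m_jq)$. The theorem also converts cost bounds into fleet bounds.

\begin{corollary}
Suppose that some solution has length at most $Z$. In time polynomial in the input length and $\lceil\varDelta/q\rceil$, we can compute an integer $m_Z$ such that every solution of length at most $Z$ uses at least $m_Z$ vehicles, together with a solution of length at most $\Lambda Z$ that uses at most $m_Z$ vehicles.
\end{corollary}
\begin{proof}
Let $m_Z$ be the least $m$ for which Theorem~\ref{thm:routing} returns length at most $\Lambda Z$. Every $m$ with $\OPT(m)\le Z$ has this property. Two routes of one depot whose loads fit in one vehicle can be merged at no extra length. So, as in \citet{EEM}, only values $m\le2\varDelta/q+|\mathcal J|$ need to be tried.
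\end{proof}

Table~\ref{tab:summary} compares the guarantees that hold for any number of depots.

\begin{table}[h]
\centering
\caption{Guarantees for split delivery routing with any number of depots}\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Source&Depot capacities&Total fleet&Ratio\\
\midrule
\citet{LSL}&none&unbounded&$O(1)$\\
\citet{CDM}&exceeded by $\varepsilon q$&unbounded&$O(1/\varepsilon)$\\
\citet{ZXb}&respected, $c_j\ge q$&no separate bound&$O(1)$\\
Theorem~\ref{thm:routing}&respected, $c_j\ge q$&any feasible $m$&$O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We showed that split delivery routing with capacitated depots can be approximated within a constant factor at every fleet size, with no additional vehicle and no additional capacity. The problem contains the metric traveling salesman problem, so some constant loss is unavoidable unless $\mathrm P=\mathrm{NP}$.

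Our constant is far too large for computation, and obtaining a small one is a natural next step. The proof does not cover depot opening costs. It also does not cover depots smaller than one vehicle load, although Assumption \texttt{A5} is needed only in Lemma~\ref{lem:routes}. Whether either extension admits a constant factor under an exact fleet bound remains open.

\begin{thebibliography}{99}
\bibitem[Ageev and Sviridenko(2004)]{AS} Ageev, A.~A. and Sviridenko, M.~I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8:307--328.
\bibitem[Bang-Jensen et~al.(1995)]{BFJ} Bang-Jensen, J., Frank, A., and Jackson, B. (1995). Preserving and increasing local edge-connectivity in mixed graphs. \emph{SIAM Journal on Discrete Mathematics}, 8:155--178.
\bibitem[Bar-Noy et~al.(2001)]{BarNoy} Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., and Schieber, B. (2001). A unified approach to approximating resource allocation and scheduling. \emph{Journal of the ACM}, 48:1069--1090.
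\bibitem[Carr et~al.(2000)]{Carr} Carr, R.~D., Fleischer, L.~K., Leung, V.~J., and Phillips, C.~A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In \emph{Proceedings of SODA}, pages 106--115.
\bibitem[Carrasco Heine et~al.(2023)]{CDM} Carrasco Heine, F., Demleitner, A., and Matuschke, J. (2023). Bifactor approximation for location routing with vehicle and facility capacities. \emph{European Journal of Operational Research}, 304. arXiv:2108.02480.
\bibitem[Eshragh et~al.(2019)]{EEM} Eshragh, A., Esmaeilbeigi, R., and Middleton, R. (2019). An analytical bound on the fleet size in vehicle routing problems: a dynamic programming approach. arXiv:1905.05557.
\bibitem[Goemans and Williamson(1995)]{GW} Goemans, M.~X. and Williamson, D.~P. (1995). A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24:296--317.
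\bibitem[Gr\"otschel et~al.(1988)]{GLS} Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Haimovich and Rinnooy Kan(1985)]{HRK} Haimovich, M. and Rinnooy Kan, A.~H.~G. (1985). Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10:527--542.
\bibitem[Lai et~al.(2023)]{Lai} Lai, X., Xu, L., Xu, Z., and Du, Y. (2023). An approximation algorithm for $k$-depot split delivery vehicle routing problem. \emph{INFORMS Journal on Computing}, 35.
\bibitem[Li and Simchi-Levi(1990)]{LSL} Li, C.-L. and Simchi-Levi, D. (1990). Worst-case analysis of heuristics for multidepot capacitated vehicle routing problems. \emph{ORSA Journal on Computing}, 2:64--73.
\bibitem[Post and Swamy(2015)]{PS} Post, I. and Swamy, C. (2015). Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In \emph{Proceedings of SODA}, pages 512--531.
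\bibitem[Zhao et~al.(2026)]{ZSX} Zhao, J., Su, Y., and Xiao, M. (2026). Improved approximation algorithms for the multiple-depot split delivery vehicle routing problem. arXiv:2601.01841.
\bibitem[Zhao and Xiao(2026a)]{ZXa} Zhao, J. and Xiao, M. (2026a). A local-to-global approximation framework for covering disjointness-compliable set families. arXiv:2611.29237.
\bibitem[Zhao and Xiao(2026b)]{ZXb} Zhao, J. and Xiao, M. (2026b). A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341.
\end{thebibliography}
\end{document}
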